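\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts}
\newcommand{\I}{\mathrm{i}}

\begin{document}
\title{A Short Proof of Position Controllability for Microrobot Swarms under Group-Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Position Controllability under Group-Control}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li, Mehri Shervedani, \v Zefran and Paprotny that group-control with $\lceil\log_2(n+2)\rceil+1$ groups makes $n$ microrobots Small-Time Locally Controllable (STLC) in positions. As in their work, the robots have a common turning radius and one group rotates all of them in place. Either the input is unbounded or this rotation is treated as instantaneous. We write down a single control sequence whose effect on the positions is linear in $n$ complex parameters and is given by a Vandermonde matrix. The number of groups is minimal under the allocation rules of the original work. One of these rules is unnecessary, and dropping it saves a group exactly when $n+1$ is a power of two.
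\end{abstract}

\section{Introduction}

Microrobots driven by a global field all receive the same command. A swarm of them therefore has many degrees of freedom but very few inputs, and it is not obvious that each robot can be sent to a destination of its own.

One way to achieve this is to use robots that differ physically. Global Control Selective Response~\cite{donald2013} relies on different switching voltages, and Turning-rate Selective Control~\cite{paprotny2013} on turning rates that differ by design. Ensemble Control~\cite{becker2014} steers finitely many robots to exact positions by exploiting small differences in their turning rates.

Group-control, proposed by Li, \v Zefran and Paprotny~\cite{li2022}, instead uses robots with identical kinematics and addresses them in overlapping groups. That work studied accessibility of the positions through Lie brackets. Li, Mehri Shervedani, \v Zefran and Paprotny~\cite{li2024} then added a group that rotates every robot and showed that $\lceil\log_2(n+2)\rceil+1$ groups make $n$ robots Small-Time Locally Controllable (STLC) in positions. Theirs is the only earlier proof known to us. It constructs bilateral rotation and translation vector fields, shows by a rank argument that any three robots can be oriented at will, and then isolates one robot by a recursion. Each level of the recursion cancels the motion of two more robots and doubles the control sequence.

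In this paper, we replace these steps by one five-step primitive and polynomial interpolation. The primitive displaces the members of a group by an adjustable amount and turns the other robots by a fixed angle. Taking these angles proportional to powers of two gives each robot its own turn per pass through the groups, and $n$ passes produce a Vandermonde matrix. No orientation control or recursion is needed. With logarithmically many groups, all robots reach nearby targets together in $O(n\log n)$ activations. By comparison, when $n+2$ is a power of two, the recursion of~\cite{li2024} uses about $2^{n/4}$ group translations to move one robot.

Two ideas are borrowed. Our primitive is the back-and-forth maneuver of~\cite[Proposition~1]{li2024}, modified to have unequal legs and an adjustable direction. Fixing the turns in advance, so that the positions depend linearly on the remaining inputs, is the method of Becker, Onyuksel, Bretl and McLurkin~\cite{becker2014} for robots with different turning rates. Our contribution is to make this method work for identical, forward-only robots along arbitrarily short paths.

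\section{Background}

\subsection{MicroStressBot}

A MicroStressBot~\cite{donald2006} is an electrostatically powered microrobot with two modes of motion. It drives straight ahead when its steering arm is up and pivots counterclockwise when the arm is down. Neither motion can be run in reverse.

\subsection{Group-Control}\label{sec:groups}

An \emph{allocation} of $n\ge1$ robots is a list of subsets $G_1,\dots,G_m$ of $\{1,\dots,n\}$, called \emph{groups}. One group is active at a time. Its members drive forward, and all other robots pivot. Unless stated otherwise, we follow~\cite{li2024} in taking $G_m=\emptyset$, so that $G_m$ rotates the whole swarm in place.

The \emph{pattern} of robot $j$ is the set $\{k<m : j\in G_k\}$. The allocation rules of~\cite{li2024} are:
\begin{description}
\item[(R1)] No pattern is empty.
\item[(R2)] Different robots have different patterns.
\item[(R3)] No pattern is the full set $\{1,\dots,m-1\}$.
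\end{description}
Our proof uses only (R1) and (R2).

\section{Modeling}

Let $z_j\in\mathbb{C}$ be the pivot point of robot $j$ and $\theta_j$ its orientation, taken modulo $2\pi$. All robots have the same turning radius, which we use as the unit of length. While $G_k$ is active,
\begin{equation}\label{eq:dyn}
(\dot z_j,\dot\theta_j)=
\begin{cases}
(u\,e^{\I\theta_j},\,0) & \text{if } j\in G_k,\\
(0,\,u) & \text{if } j\notin G_k,
\end{cases}
\end{equation}
where $u(t)\ge0$ is the global input. As in the controllability analysis of~\cite{li2024}, collisions are not modeled.

For $d\ge0$, the \emph{activation} $f_k(d)$ runs $G_k$ with $\int u\,dt=d$. It advances the members of $G_k$ by the distance $d$ and turns the other robots by the angle $d$. In particular, $f_m(\alpha)$ turns every robot by $\alpha$, and we define it for all real $\alpha$ by reducing $\alpha$ to $[0,2\pi)$.

A \emph{control sequence} is a finite list of activations, executed from left to right. Its \emph{length} is the sum of the arguments of its activations $f_k$ with $k<m$. No robot travels farther than the length.

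\section{Controllability Analysis}

\begin{definition}[\cite{li2024}]
The swarm is STLC in positions at an initial state if, for every $T>0$, the position vectors $(z_1,\dots,z_n)$ reachable in time at most $T$ form a neighborhood of the initial position vector.
\end{definition}

A robot has to turn before it can reach a point behind it, so the definition requires a convention about time. We treat two:
\begin{description}
\item[(A)] The input $u$ has no upper bound, and all time is counted.
\item[(B)] The input satisfies $u\le1$, and the clock stops while an empty group is active.
\end{description}
In~\cite{li2024}, no upper bound is placed on $u$, and rotation maneuvers, including those that use nonempty groups, are treated as instantaneous. Thus STLC under either (A) or (B) implies STLC in the sense of that paper. Under both conventions, a control sequence of length at most $T$ can be executed in time at most $T$: take a large constant $u$ in (A), and $u=1$ in (B).

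\subsection{Unilateral Control to Planar Control}

We first show that a group can be displaced in any direction without the displacement having any influence on the final orientations.

\begin{proposition}\label{prop:primitive}
Let $k<m$, and let $c=|c|e^{\I\alpha}$ be a complex number with $|c|\le d$. The control sequence
\[
P_k(d,c)=\Bigl(f_m(\alpha),\ f_k\bigl(\tfrac{d+|c|}{2}\bigr),\ f_m(\pi),\ f_k\bigl(\tfrac{d-|c|}{2}\bigr),\ f_m(\pi-\alpha)\Bigr)
\]
has length $d$, and its effect is
\[
(z_j,\theta_j)\mapsto
\begin{cases}
(z_j+c\,e^{\I\theta_j},\ \theta_j) & \text{if } j\in G_k,\\
(z_j,\ \theta_j+d) & \text{if } j\notin G_k.
\end{cases}
\]
\end{proposition}

\begin{proof}
The three arguments of $f_m$ add up to $2\pi$, and the two arguments of $f_k$ add up to $d$. This gives the length and the orientations. Only members of $G_k$ change position. Each travels $(d+|c|)/2$ in the direction $\theta_j+\alpha$ and then $(d-|c|)/2$ in the opposite direction, for a net displacement of $|c|e^{\I(\theta_j+\alpha)}=c\,e^{\I\theta_j}$. \qed
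\end{proof}

\subsection{Small-Time Local Controllability (STLC)}

\begin{theorem}\label{thm:stlc}
Consider the swarm~\eqref{eq:dyn} with $G_m=\emptyset$ and an allocation that satisfies (R1) and (R2). For every $T>0$ there is a $\delta>0$ such that, from any initial state, any displacements $\Delta z_1,\dots,\Delta z_n$ of modulus at most $\delta$ are produced by a control sequence with $5n(m-1)$ activations and length less than $T$. In particular, the swarm is STLC in positions at every state, under both (A) and (B).
\end{theorem}

\begin{proof}
Put $d_k=2^k\varepsilon$, with $\varepsilon>0$ so small that $d_1+\dots+d_{m-1}<\min(1,T/n)$. For $|c|\le\varepsilon$, consider one pass through the groups,
\[
Q(c)=\bigl(P_1(d_1,c),\dots,P_{m-1}(d_{m-1},c)\bigr).
\]
By Proposition~\ref{prop:primitive}, it sends $(z_j,\theta_j)$ to $(z_j+c\,w_je^{\I\theta_j},\ \theta_j+\varphi_j)$, where
\[
\varphi_j=\sum_{k<m,\ j\notin G_k}d_k,\qquad
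w_j=\sum_{k<m,\ j\in G_k}e^{\I\beta_{jk}},\qquad
\beta_{jk}=\sum_{l<k,\ j\notin G_l}d_l .
\]
The angles $\varphi_j$ and $\beta_{jk}$ lie in $[0,1)$ and do not depend on $c$. By (R1), $w_j$ is a nonempty sum of numbers with positive real part, so $w_j\ne0$. By (R2) and the uniqueness of binary expansions, the angles $\varphi_j$ are distinct, and hence so are the numbers $\lambda_j=e^{\I\varphi_j}$.

Now execute $Q(c_0),\dots,Q(c_{n-1})$. This sequence has $5n(m-1)$ activations and length less than $T$. If robot $j$ has initial orientation $\theta_j$, it begins $Q(c_s)$ with orientation $\theta_j+s\varphi_j$. Its total displacement is therefore
\begin{equation}\label{eq:vandermonde}
\Delta z_j=w_j\,e^{\I\theta_j}\sum_{s=0}^{n-1}c_s\lambda_j^{\,s},\qquad j=1,\dots,n.
\end{equation}
The Vandermonde matrix $(\lambda_j^{\,s})$ is invertible, because a nonzero polynomial of degree less than $n$ cannot have $n$ distinct roots. Hence $M=(w_j\lambda_j^{\,s})$ is invertible too, and Eq.~\eqref{eq:vandermonde} can be solved for the $c_s$. The solution satisfies $\max_s|c_s|\le\varepsilon$ whenever $\max_j|\Delta z_j|\le\delta:=\varepsilon/\|M^{-1}\|_\infty$. \qed
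\end{proof}

\begin{remark}
Since $\delta$ does not depend on the state, the maneuver can be repeated to reach arbitrary positions, with each robot staying within distance $T$ of the segment from its start to its goal. In particular, any one robot can be translated by any vector while the others return to their places, which is the form in which~\cite{li2024} obtains the result.
\end{remark}

\subsection{Minimum Number of Groups}

It remains to count the groups. We first note that the two rules used above are necessary.

\begin{proposition}\label{prop:necessary}
If (R1) or (R2) fails, the set of reachable positions has empty interior, however time is counted.
\end{proposition}

\begin{proof}
A robot with an empty pattern never changes position. If robots $j\ne l$ have the same pattern, they always turn together and advance together, so $e^{-\I\theta_j(0)}\Delta z_j=e^{-\I\theta_l(0)}\Delta z_l$. In both cases, the reachable positions lie in a proper affine subspace of $\mathbb{C}^n$. \qed
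\end{proof}

\begin{corollary}\label{cor:count}
Under either (A) or (B), the minimum number of groups in an allocation with $G_m=\emptyset$ that makes the swarm~\eqref{eq:dyn} STLC in positions is
\begin{enumerate}
\item[(a)] $\lceil\log_2(n+2)\rceil+1$ if (R3) is imposed, as in~\cite{li2024};
\item[(b)] $\lceil\log_2(n+1)\rceil+1$ if it is not.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:stlc} and Proposition~\ref{prop:necessary}, STLC holds exactly when the patterns are $n$ distinct nonempty subsets of $\{1,\dots,m-1\}$. Such subsets exist if and only if $n\le2^{m-1}-1$. Excluding the full set changes this condition to $n\le2^{m-1}-2$. \qed
\end{proof}

Part (a) is the result of~\cite{li2024}, with the rounding made explicit. The count in (b) is smaller exactly when $n+1$ is a power of two, so the minimality stated in~\cite{li2024} has to be understood relative to (R3).

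\begin{example}
Take three robots with $G_1=\{1,3\}$, $G_2=\{2,3\}$ and $G_3=\emptyset$. Writing $C(x)=c_0+c_1x+c_2x^2$, Eq.~\eqref{eq:vandermonde} becomes
\[
\Delta z_1=e^{\I\theta_1}C(e^{4\I\varepsilon}),\qquad
\Delta z_2=e^{\I(\theta_2+2\varepsilon)}C(e^{2\I\varepsilon}),\qquad
\Delta z_3=2e^{\I\theta_3}C(1).
\]
Steering the swarm amounts to fitting a quadratic through three values. Three groups suffice, whereas (R3) would require four.
\end{example}

\begin{remark}
Under (B), an empty group is itself necessary. Without one the clock never stops, so no robot turns by more than one radian up to time $T=1$. Its velocity then has a nonnegative component along its initial heading, and points behind it cannot be reached. Thus, under (B), Corollary~\ref{cor:count}(b) gives the minimum over all allocations. Under (A), we make no claim about allocations without an empty group, which lie outside the setting of~\cite{li2024}.
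\end{remark}

\section{Conclusion}

This paper reduces STLC in positions under group-control to polynomial interpolation. For robots with a common turning radius and a group that rotates all of them, STLC holds under either time convention exactly when the patterns are nonempty and distinct. The minimum number of groups then follows by counting subsets. The proof also yields the controls, through one $n\times n$ linear system. That system can be poorly conditioned when the nodes $\lambda_j$ are close together, so the small number of activations does not by itself give efficient motion over long distances.

\begin{thebibliography}{9}

\bibitem{becker2014}
Becker, A., Onyuksel, C., Bretl, T., McLurkin, J.: Controlling many differential-drive robots with uniform control inputs. The International Journal of Robotics Research \textbf{33}(13), 1626--1644 (2014)

\bibitem{donald2006}
Donald, B.R., Levey, C.G., McGray, C.D., Paprotny, I., Rus, D.: An untethered, electrostatic, globally controllable MEMS micro-robot. Journal of Microelectromechanical Systems \textbf{15}(1), 1--15 (2006)

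\bibitem{donald2013}
Donald, B.R., Levey, C.G., Paprotny, I., Rus, D.: Planning and control for microassembly of structures composed of stress-engineered MEMS microrobots. The International Journal of Robotics Research \textbf{32}(2), 218--246 (2013)

\bibitem{li2024}
Li, S., Mehri Shervedani, A., \v Zefran, M., Paprotny, I.: Group-control motion planning framework for microrobot swarms in a global field. In: 16th International Workshop on the Algorithmic Foundations of Robotics (2024). arXiv:2406.13829

\bibitem{li2022}
Li, S., \v Zefran, M., Paprotny, I.: Group-based control of large-scale micro-robot swarms with on-board physical finite-state machines. arXiv:2208.08614 (2022)

\bibitem{paprotny2013}
Paprotny, I., Levey, C., Wright, P., Donald, B.: Turning-rate selective control: A new method for independent control of stress-engineered MEMS microrobots. In: Robotics: Science and Systems, vol.~8, pp. 321--328 (2013)

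\end{thebibliography}
\end{document}
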